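# Retraining a Twice-Universal Simulator on Its Own Output: A Logarithmic Law of Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract**—Martín, Merhav, Seroussi, and Weinberger simulate a Markov source of unknown order by estimating the order of a training sequence of length $n$ and drawing uniformly from its Markov type class. Draws of a different estimated order may be rejected or kept. We ask what happens when each output becomes the next training sequence. With rejection, the law never changes after the first generation. Without it, order selection alone causes a collapse.

For a source with positive transition probabilities, and any penalty per context that tends to infinity and is $o(n)$, including that of BIC, we locate the generation at which the law is lost. Beyond it, the divergence of generation $t$ from the source is $\Theta(\min\{\log t,n\})$, with constants independent of the penalty. For penalties at least of order $\log n$, every individual training sequence loses $O(\log t)$ empirical entropy with high probability. We also show that, without rejection, no order estimator that is consistent for memoryless sources preserves all Markov laws for exponentially many generations.

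## I. INTRODUCTION

Universal simulation was formulated by Merhav and Weinberger [1]. A simulator receives a training sequence $X$ of length $n$ from an unknown source $P$ in a given family, together with random bits. It produces a sequence $Y$, here of the same length, under two requirements:

C1. The law of $Y$ is that of $X$, for every source in the family.

C2. Subject to C1, the mutual information $I(X;Y)$ is minimal.

For Markov sources of known order, the solution is a uniform draw from the type class of $X$. Martín, Merhav, Seroussi, and Weinberger [2] treated the *twice-universal* problem, in which the order is unknown and C1 must be relaxed slightly. Their scheme has two steps:

a. Estimate the order of $X$ by penalized maximum likelihood.

b. Draw uniformly from the type class of $X$ of that order, rejecting sequences whose estimated order is different.

The resulting partition into classes extends the notion of type, as does the Lempel–Ziv partition of [3]. It has also been used for random number generation [4]. Since its classes may be hard to enumerate, [2] proposes a second scheme that omits the rejection, which we call the *unrestricted* simulator. For a single use, the two schemes are nearly equivalent.

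In this paper we ask whether a simulated sequence can take the place of the training sequence. If the output is fed back $t$ times, what does generation $t$ look like? For a known order, and for the scheme with rejection, the simulator is an idempotent channel, so all generations after the training sequence have the same law. The unrestricted simulator is different. Within the selected type class, the estimated order can rise but cannot fall [2, Lemma 1(c)]. A chance fluctuation that is once mistaken for structure is therefore preserved in all later generations.

We determine the speed of this process. Let $\alpha$ be the alphabet size and $g$ the penalty per context, in nats, with $g\to\infty$ and $g=o(n)$. Suppose that the source has positive transition probabilities. Then the estimated order climbs one unit at a time, and it leaves the value $i$ at generation
$$\exp\{(1+o(1))(\alpha-1)\alpha^i g\},$$
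for as long as $\alpha^ig$ is below a small constant times $n$. For a binary memoryless source and the BIC (asymptotic MDL) penalty, the steps occur at generations
$$n^{1/2+o(1)},\quad n^{1+o(1)},\quad n^{2+o(1)},\quad n^{4+o(1)},\ \ldots$$
In the range $g\ll\log t\ll n$, the law $Q_t$ of generation $t$ satisfies
$$\frac{1-o(1)}{\alpha-1}\,\log t\;\le\; D(Q_t\|P)\;\le\;\frac{\alpha+o(1)}{\alpha-1}\,\log t .$$
Neither the source nor the penalty appears in these bounds. A heavier penalty postpones the first step but does not slow the subsequent decay, and the loss eventually becomes linear in $n$. A converse shows that changing the estimator cannot protect an exponential number of generations.

The degradation of models trained on their own output is known as model collapse [5]. Rates for basic parametric families are given in [6], and experiments with Markov chains in [7]. In the parametric analyses the cause is estimation error, which makes the fitted parameters drift. Here there is no drift: with high probability, the transition counts of the true order never change. The collapse is due entirely to model selection, a mechanism that, to our knowledge, has not been quantified.

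The analysis requires the fraction of a type class on which the estimated order rises. The upper bound in [2, Lemma 2] contains the number of types as a factor. It therefore needs a penalty of $\beta\log n$ with $\beta$ large, and it is vacuous in the binary BIC example above. Results on order and context tree estimation [8], [9], [10] concern probabilities under a source. Conditioning on one type class again costs a power of $n$, which for BIC is comparable to the quantity being estimated. We prove an upper bound that has no such factor and holds for every type class, and a matching lower bound for the classes close to a positive source.

Section II develops these estimates. Section III treats Markov sources and contains the converse. Section IV treats individual sequences.

## II. PRELIMINARIES

Let $\mathcal A$ be an alphabet of size $\alpha\ge2$. Sequences $x,y,z$ have length $n$ and are preceded by an infinite run of a fixed symbol $a_0$. Random sequences are written in capitals. Logarithms are natural, and $\|\cdot\|$ denotes total variation distance. The letter $C$ denotes constants that may change from line to line. They depend only on $\alpha$ and, when a source is specified, on that source.

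The family of Markov sources of order $k$, started from this fixed past, is $\mathcal P_k$. A source is *positive* if all its transition probabilities are positive.

Let $N(w)=N_x(w)$ be the number of occurrences of the word $w$ that end in positions $1,\dots,n$ of $x$. The type class $T_i(x)$ consists of the sequences with the same counts as $x$ for all words of length $i+1$. These classes are nested: $T_{i+1}(x)\subseteq T_i(x)$. With $N_s=\sum_aN(sa)$, the empirical entropy $\hat H_i$ is given by
$$n\hat H_i(x)=\sum_{s\in\mathcal A^i}\sum_{a\in\mathcal A}N(sa)\log\frac{N_s}{N(sa)} .$$
We use the standard bound $|T_i(x)|\le e^{n\hat H_i(x)}$.

The estimated order $\hat k(x)$ is the least $i\ge0$ minimizing the *score* $n\hat H_i(x)+\alpha^ig$. This is the estimator of [2] with $g=nf(n)$, and BIC corresponds to $g=\frac{\alpha-1}{2}\log n$. For $i\le j$, put
$$\Lambda_{ij}(x)=n\hat H_i(x)-n\hat H_j(x),\qquad c_{ij}=(\alpha^j-\alpha^i)g,\qquad c_i=c_{i,i+1},\qquad \delta=g^{-1/2}.$$
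The *gain* $J_i(x)$ is $\Lambda_{i,\hat k(x)}(x)$ if $\hat k(x)>i$, and zero otherwise. In the first case, $J_i(x)>c_{i,\hat k(x)}\ge c_i$.

A type class $T$ of order $i$ is *admissible* if it contains a sequence with $\hat k=i$. The scores of orders $0,\dots,i$ are constant on $T$, so $\hat k\ge i$ throughout an admissible class. We write $q(T)$ for the fraction of $T$ on which $\hat k>i$.

The *retraining chain* starts at the training sequence $Y_0$ and draws $Y_{t+1}$ uniformly from $T_{K_t}(Y_t)$, where $K_t=\hat k(Y_t)$. Thus $K_t$ is nondecreasing, and the classes visited are admissible and nested. The time spent in a class $T$ of order $i$ is geometric with parameter $q(T)$. The exit point is uniform on $\{y\in T:\hat k(y)>i\}$. The loss of empirical entropy,
$$L_t=n\hat H_{K_0}(Y_0)-n\hat H_{K_t}(Y_t),$$
is the sum of the gains at the exits up to generation $t$.

Our first lemma is a tail bound in which $n$ does not appear.

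**Lemma 1:** Let $Y$ be uniform on any type class $T$ of order $i$. For all $j>i$ and $u\ge0$,
$$\Pr\{\Lambda_{ij}(Y)\ge u\}\le\exp\{-u+C\alpha^j\log(2+u/\alpha^j)\}.$$

The cofactor in Whittle's formula for $|T|$ [11] can be very small. We therefore compare the cofactors of the two orders, instead of bounding each separately.

*Proof.* *Step 1: counting.* Let $s_0,\dots,s_n\in\mathcal A^i$ be the successive states of $x$. Close this walk with an extra edge from $s_n$ to $s_0$. The result is a connected Eulerian multigraph on $V_i\le\alpha^i$ vertices, determined by $T_i(x)$. Let $d(s)$ be its out-degrees, and $A_i$ its number of spanning arborescences with a given root. By the BEST theorem [12], it has $A_i\prod_s(d(s)-1)!$ Euler circuits. Cutting them at the extra edge gives
$$|T_i(x)|=\kappa_iB_i,\qquad \kappa_i=\frac{A_i}{\prod_sd(s)},\qquad B_i=\frac{\prod_sd(s)!}{\prod_{w\in\mathcal A^{i+1}}N(w)!},\tag{1}$$
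where $s$ ranges over the visited states.

*Step 2: comparing cofactors.* We claim that, for every $x$,
$$\kappa_j\le4^{\alpha^j}\kappa_i.\tag{2}$$
By the matrix-tree theorem, $A_i$ is a principal cofactor of the Laplacian of the multigraph. Let $A_i'$ be the same cofactor of the symmetric part of the Laplacian. The Ostrowski–Taussky inequality [13, Sec. 7.8] states that $\det M\ge\det\frac12(M+M^{\mathsf T})$ for a real matrix $M$ whose symmetric part is positive definite. Hence $A_i\ge A_i'$. Also $A_i\le2^{V_i-1}A_i'$, because the right side counts undirected spanning trees.

Consider the eigenvalues of the quadratic form $\frac12\sum_\ell(h(s_{\ell+1})-h(s_\ell))^2$ relative to $\sum_\ell h(s_\ell)^2$, with $\ell$ taken modulo $n+1$. They lie in $[0,2]$, and exactly one is zero. Summing principal minors shows that the product of the others is
$$\Pi_i=\frac{(n+1)A_i'}{\prod_sd(s)} .$$
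A function of the state of order $i$ is also a function of the state of order $j$, and both forms keep their values. By the min-max principle, for $m\le V_i$ the $m$th smallest eigenvalue at order $j$ is at most that at order $i$. Thus $\Pi_j\le2^{V_j}\Pi_i$. Together with $\Pi_i\le(n+1)\kappa_i$ and $(n+1)\kappa_j\le2^{V_j}\Pi_j$, this proves (2).

*Step 3: contingency tables.* For a table of nonnegative integers and a function $\psi$, put
$$F_\psi=\sum\psi(\text{cells})-\sum\psi(\text{row sums})-\sum\psi(\text{column sums})+\psi(\text{total}).$$
Write $G=F_\psi$ for $\psi(m)=m\log m$, and $p=e^{-F_\psi}$ for $\psi(m)=\log m!$. The *expected value* of a cell is its row sum times its column sum, divided by the total. The Hellinger bound on divergence gives
$$G\ge\sum\big(\sqrt{\text{cell}}-\sqrt{\text{expected value}}\big)^2.\tag{3}$$
We claim that, for $0<\eta\le1$, the sum over all $b\times b'$ tables with given margins satisfies
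$$\sum p\,e^{(1-\eta)G}\le(C\eta^{-3})^{(b-1)(b'-1)}.\tag{4}$$

If a group of columns is merged, then $F_\psi$ of the table equals $F_\psi$ of the merged table plus $F_\psi$ of the subtable formed by those columns. The same holds for rows. This is Lancaster's decomposition [14], and an analogous reduction for multinomials is used in [15]. Summing first over the subtable, whose margins are fixed by the merged table, reduces (4) by induction to $2\times2$ tables.

Let such a table have total $N$. By symmetry, assume that its smallest margin $r$ is a row sum, and let $r'$ be the smaller column sum. Then $r\le r'\le N/2$. The case $r=0$ is trivial. Otherwise the cells are
$$z,\quad r-z,\quad r'-z,\quad N-r-r'+z\qquad(0\le z\le r).$$
The first has expected value $\mu=rr'/N$. The others have expected values at least $r/2$, $r'/2$, and $N/4$, respectively. Since $m!\,(e/m)^m$ is within constant factors of $\sqrt{m+1}$,
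$$p\,e^G\le C\Big(\frac{rr'N}{\prod(\text{cell}+1)}\Big)^{1/2}.$$

Suppose that each of the last three cells is at least a quarter of its expected value. Then $pe^G\le C(z+1)^{-1/2}$. By (3), these tables contribute at most
$$C\sum_z(z+1)^{-1/2}e^{-\eta(\sqrt z-\sqrt\mu)^2}\le C\eta^{-1/2},$$
as is seen by grouping terms according to $\lfloor\sqrt z\rfloor$.

For the remaining tables, (3) gives $G\ge r/8$. The inequalities $r'-z+1\ge r'/r$ and $N-r-r'+z+1\ge N/(2r)$ give $pe^G\le Cr^{3/2}$. These tables contribute at most $Cr^{5/2}e^{-\eta r/8}\le C\eta^{-3}$, which proves (4).

*Step 4: conclusion.* For $s\in\mathcal A^l$, the *table of $s$* has entries $N(bsa)$, with rows $b\in\mathcal A$ and columns $a\in\mathcal A$. The sum of the values $G$ of these tables is $\Lambda_{l,l+1}$.

Append a column having a one in row $b$ if $bs$ is the final state of order $l+1$, and zeros otherwise. By the decomposition in Step 3, this cannot decrease $G$. The row sums become $d(bs)=N(bs)+\mathbf 1\{bs=a_0^{l+1}\}$, so all margins of the extended tables are determined by the class of order $l$. The tables themselves determine the class of order $l+1$. By (1), the product of their values $p$ is $B_{l+1}/B_l$.

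Now apply (2), and sum successively over the subclasses of orders $j,j-1,\dots,i+1$ using (4). This gives
$$E\,e^{(1-\eta)\Lambda_{ij}(Y)}\le4^{\alpha^j}\prod_{l=i}^{j-1}(C\eta^{-3})^{(\alpha-1)\alpha^{l+1}}\le4^{\alpha^j}(C\eta^{-3})^{\alpha^{j+1}}.$$
Markov's inequality with $\eta=\alpha^j/(\alpha^j+u)$ completes the proof. ∎

A matching lower bound cannot hold for every class, since a class may be a singleton. For a positive $P\in\mathcal P_k$ and $i\ge k$, let
$$\Delta_i(y)=-\log P(y)-n\hat H_i(y).$$
This is $n$ times the conditional divergence of the empirical transition law of order $i$ from that of $P$. It is constant on classes of order $i$, and nondecreasing in $i$.

**Lemma 2:** For every positive $P\in\mathcal P_k$ there is $\gamma>0$ such that the following holds for all large $n$. Let $Y$ be uniform on a class $T$ of order $i\ge k$ with $\Delta_i\le\gamma n$, and let $\alpha^i\le u\le\gamma n$. Then
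$$\Pr\{\Lambda_{i,i+1}(Y)>u\}\ge u^{-1}e^{-u-C\alpha^i}.$$

*Proof.* Write $S=\alpha^i$ and $\Lambda=\Lambda_{i,i+1}$. By Lemma 1, there is $C_1=C_1(\alpha)$ such that the classes $U\subseteq T$ of order $i+1$ with $\Lambda(U)\le C_1S$ cover at least half of $T$. We deform each such $U$ into a class on which $\Lambda$ just exceeds $u$.

*Step 1: most tables have no small entry.* Let $\pi$ be the stationary state law of $P$. Define the reversed transition law $R$ by
$$\pi(a_1^k)P(a_{k+1}|a_1^k)=R(a_1|a_2^{k+1})\pi(a_2^{k+1}).$$
For $s\in\mathcal A^i$, $R(b|s)$ is conditioned on the first $k$ symbols of $s$, and $P(a|s)$ on the last $k$. For $y\in U$, telescoping and shifting the time index give
$$-\sum N(bsa)\log R(b|s)=-\log P(y)+O(i+1).$$
The backward empirical entropy $\sum N(bsa)\log[N(sa)/N(bsa)]$ differs from $n\hat H_{i+1}(y)$ by $O(\log n)$, because in- and out-counts differ only at the two ends of the walk. Since $i=O(\log n)$, we obtain
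$$\sum N(bsa)\log\frac{N(bsa)}{N(sa)R(b|s)}=\Delta_{i+1}(y)+O(\log n)\le(2+C_1)\gamma n .$$
Apply the Pinsker and Cauchy–Schwarz inequalities to this divergence and to $\Delta_i$. They yield
$$\sum_{b,s,a}\big|N(bsa)-N_sR(b|s)P(a|s)\big|\le 2n\sqrt{2(2+C_1)\gamma}.$$
Let $\rho=\frac12(\min R)(\min P)$, the minima being over transition probabilities. Call $s$ *good* if $N_s>0$ and all entries of its table are at least $\rho N_s$. A state that is not good contributes at least $\rho N_s$ to the last sum. So $\sum_{s\text{ good}}N_s\ge n/2$ if $\gamma$ is small.

*Step 2: the deformation.* Fix two letters $0$ and $1$, and let $0\le\theta\le\rho/2$. In the table of each good $s$, add $\lfloor\theta N_s\rfloor$ to the entries $(0,0)$ and $(1,1)$, and subtract it from $(0,1)$ and $(1,0)$. The multigraph of order $i+1$ keeps its degrees and its support. The new counts therefore define a nonempty class $U(\theta)\subseteq T$.

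Let $e_s(\theta)$ be the $L_1$ distance from the table of $s$ to its table of expected values. The latter does not depend on $\theta$. Pinsker's inequality gives
$$\sum_se_s(\theta)\le\sqrt{2n\Lambda(U(\theta))}.\tag{5}$$
By the triangle inequality and (5) at $\theta=0$, the left side is at least $2\theta n-4S-\sqrt{2C_1nS}$. Since $S\le u\le n$, it follows that $\Lambda(U(\theta^*))>u$ for $\theta^*=C_2\sqrt{u/n}$ and a suitable $C_2=C_2(\alpha)$. For small $\gamma$ we have $\theta^*\le\rho/2$.

Put $\theta_0=\theta^*/\lceil u\rceil\le C_2/\sqrt{nu}$. Let $h\ge0$ be the least integer with $\Lambda(U(h\theta_0))>u$, and set $U'=U(h\theta_0)$. We claim that
$$\Lambda(U')\le u+CS.\tag{6}$$
This is clear if $h=0$, so let $h\ge1$. As the four entries of a good table move, the derivative of its $G$ is their log odds ratio, which is zero for the expected values. The entries and their expected values are at least $\rho^2N_s$. The derivative is therefore at most $(\rho^2N_s)^{-1}$ times the current $L_1$ distance.

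In the last step each entry moves by $m_s\le\theta_0N_s+1$. Write $e_s=e_s((h-1)\theta_0)$, so that $e_s\le2N_s$, and $\sum e_s\le\sqrt{2nu}$ by (5). The increase of $\Lambda$ in this step is at most
$$C\sum_{s\text{ good}}\frac{m_s(e_s+4m_s)}{N_s}\le C\big(\theta_0\sqrt{2nu}+\theta_0^2n+S\big)\le CS,$$
which proves (6).

*Step 3: counting.* Each edge multiplicity of $U'$ is between $1/2$ and $3/2$ times that of $U$. The number of arborescences is a polynomial in the multiplicities, with nonnegative coefficients and degree less than $\alpha S$. It therefore decreases by a factor of at most $2^{\alpha S}$. By (1), Stirling's formula, and (6),
$$|U'|/|U|\ge e^{\Lambda(U)-\Lambda(U')-CS}\ge e^{-u-CS}.$$
Finally, $U$ can be recovered from $U'$, $h$, and the set of good states. So each $U'$ arises from at most $3u2^S$ classes $U$. Summing over $U$ proves the lemma. ∎

The two lemmas give the estimate on which the analysis of the chain rests.

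**Lemma 3:** Let $Y$ be uniform on a class $T$ of order $i$.

(a) If $g\ge g_0(\alpha)$, then $\Pr\{J_i(Y)\ge u\}\le e^{-(1-\delta)u}$ for all $u\ge c_i$. In particular, $q(T)\le e^{-(1-\delta)c_i}$.

(b) Let $P$ and $\gamma$ be as in Lemma 2, with $n$ and $g$ sufficiently large. If $T$ is admissible, $i\ge k$, $\Delta_i\le\gamma n$, and $c_i\le\gamma n$, then $q(T)\ge e^{-(1+\delta)c_i}$.

Part (a) shows that every class of the partition in [2] fills all but a vanishing fraction of its type class as soon as $g\to\infty$. Part (b) shows that the exponent is exact.

*Proof.* We take $g_0\ge16$, so that $\delta\le1/4$. Let $u_j=\max\{u,c_{ij}\}$. If $J_i\ge u$, then $\Lambda_{ij}\ge u_j$ for some $j>i$. Since $u_j/\alpha^j\ge g/2$, Lemma 1 bounds the probability of the latter event by $e^{-(1-\delta/2)u_j}$ when $g$ is large.

At most $u/g$ indices $j$ have $c_{ij}\le u$, and for the others $u_j$ increases in steps of at least $g$. The sum over $j$ is thus at most
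$$(u/g+2)e^{-(1-\delta/2)u}\le e^{-(1-\delta)u}.$$

For (b), note that $\Lambda_{i,i+1}>c_i$ forces $\hat k>i$ on an admissible class. Apply Lemma 2 with $u=c_i$, and use $C\alpha^i+\log c_i\le\delta c_i$ for large $g$. ∎

We record one consequence. Suppose that $q(T)\ge e^{-(1+\beta)c}$ for some $c\ge c_i$ and $\beta\ge0$. Dividing the bound in Part (a) by $q(T)$ shows that the exit point $Z$ of $T$ satisfies
$$\Pr\Big\{J_i(Z)\ge\big(1+\tfrac43(\beta+2\delta)\big)c+v\Big\}\le e^{-\delta c-v/2},\qquad v\ge0.\tag{7}$$
We also use the bound $\sum_{i\ge0}e^{-\delta c_i}\le2e^{-\sqrt g}$.

## III. THE STOCHASTIC SETTING

In Theorems 1 and 2, the training sequence $Y_0=X$ comes from a fixed positive source $P$ whose minimal order is $k$. The penalty satisfies $g\to\infty$ and $g=o(n)$. Let $\tau_i$ be the first generation with $K_t>i$.

**Theorem 1:** There is $\gamma_1>0$, depending only on $P$, such that the following holds with probability tending to one. We have $K_0=k$ and, simultaneously for all $i\ge k$ with $c_i\le\gamma_1n$,

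(a) $K_{\tau_i}=i+1$;

(b) $|\log\tau_i-c_i|\le3\delta c_i$;

(c) $c_{k,i+1}\le L_{\tau_i}\le(1+4\delta)c_{k,i+1}$.

In particular, $L_t\ge\gamma_1n/\alpha$ for all $t\ge e^{2\gamma_1n}$.

Thus, between the first and the last of these steps, the estimated order at generation $t$ is $\log_\alpha((\log t)/g)+O(1)$.

*Proof.* Take $\gamma$ from Lemma 2 and put $\gamma_1=\gamma/10$. We begin with three facts about $X$.

- The probability that $K_0<k$ is exponentially small in $n$ [2, Lemma 1(b)].
- Each class of order $k$ has probability at most $e^{-\Delta_k}$, and there are polynomially many classes. So the probability that $\Delta_k(X)>\gamma n/4$ is exponentially small.
- Given its class of order $k$, the sequence $X$ is uniform. So Lemma 3(a) gives
$$\Pr\{J_k(X)\ge u\}\le e^{-(1-\delta)u},\qquad u\ge c_k.\tag{8}$$

Hence $K_0=k$ and $\Delta_k(X)\le\gamma n/4$ with probability tending to one.

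Suppose that the chain has reached a class of order $i$ with $c_i\le\gamma_1n$, and that the loss so far is at most $(1+4\delta)c_{ki}\le2c_i$. Since $P(Y_t)=P(X)$, this class has $\Delta_i\le\gamma n/4+2c_i\le\gamma n$. By Lemma 3,
$$e^{-(1+\delta)c_i}\le q\le e^{-(1-\delta)c_i}.$$
The time spent in the class therefore lies between $e^{(1-2\delta)c_i}$ and $e^{(1+2\delta)c_i}$, except with probability at most $2e^{-\delta c_i}$.

By (7) with $\beta=\delta$ and $c=c_i$, the gain at the exit is less than $(1+4\delta)c_i$, except with probability at most $e^{-\delta c_i}$. This is below $c_{i,i+2}=(\alpha+1)c_i$, so the new order is $i+1$. The gain also exceeds $c_i$.

Parts (a) and (c) follow by induction. Adding the holding times gives
$$e^{(1-2\delta)c_i}\le\tau_i\le2e^{(1+2\delta)c_i},$$
which implies (b). The exceptional probabilities sum to at most $6e^{-\sqrt g}$. For the last assertion, take the largest $i$ with $c_i\le\gamma_1n$ and note that $c_{k,i+1}\ge c_i>\gamma_1n/\alpha$. ∎

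We turn to the law $Q_t$ of $Y_t$.

**Theorem 2:** Fix $\epsilon>0$ and let $t=t(n)\ge1$.

(a) If $\log t\le(1-\epsilon)c_k$, then $\|Q_t-P\|\to0$.

(b) If $\log t\ge(1+\epsilon)c_k$, then $\|Q_t-P\|\to1$ and
$$D(Q_t\|P)=\Theta(\min\{\log t,n\}),$$
with constants depending only on $P$.

(c) If $g=o(\log t)$ and $\log t=o(n)$, then
$$\frac{1-o(1)}{\alpha-1}\le\frac{D(Q_t\|P)}{\log t}\le\frac{\alpha+o(1)}{\alpha-1}.$$

Since $P(Y_t)=P(X)$ unless $K_0<k$, we have $H(Y_t)=H(X)-D(Q_t\|P)+o(1)$. The theorem therefore also gives the Shannon entropy lost by generation $t$.

*Proof.* For (a), couple the chain with one that always draws from $T_k(X)$. Every term of the latter has law $P$. The two chains agree as long as the estimated order equals $k$. By (8) and the bound on underestimation, they separate by generation $t$ with probability at most
$$(t+1)\big(e^{-(1-\delta)c_k}+e^{-\Omega(n)}\big)\to0.$$

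*Lower bounds.* Let $m$ be the largest integer with
$$c_{m-1}\le\min\{(\log t)/(1+3\delta),\ \gamma_1n\}.$$
Under the hypothesis of (b), $m>k$ for large $n$. The event $\{\hat k\ge m\}$ has $Q_t$-probability tending to one, by Theorem 1. Its $P$-probability is at most $e^{-(1-\delta)c_{km}}$, by (8). Hence $\|Q_t-P\|\to1$, and data processing gives
$$D(Q_t\|P)\ge(1-o(1))c_{km}-\log2 .$$
Now $c_{km}=(c_m-c_k)/(\alpha-1)\ge c_m/\alpha$, and $c_m$ exceeds the minimum above. The lower bounds in (b) and (c) follow.

*Upper bounds.* Positivity gives $D(Q_t\|P)\le Cn$, so we may assume that $\log t\le\gamma_1n/(2\alpha)$.

*Step 1: a bound on the order.* Let $m>k$. A transition from an order below $m$ to an order at least $m$ has gain at least $c_{m-1}$. By Lemma 3(a) and (8),
$$\Pr\{K_t\ge m\}\le(t+1)e^{-(1-\delta)c_{m-1}}.\tag{9}$$
Put $V=\max\{0,(\alpha^{K_t}-\alpha^k)g\}$. When $K_t>k$ we have $V\le\frac{\alpha}{\alpha-1}c_{K_t-1}$, so integrating (9) gives
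$$EV\le\frac{\alpha}{\alpha-1}\cdot\frac{1+\log(t+1)}{1-\delta}.\tag{10}$$

*Step 2: a likely event.* Let $\mathcal G$ be the event that $K_0\ge k$, $c_{K_t}\le\gamma_1n$, and $\Delta_{K_t}(Y_t)\le\gamma n$. We show that $\Pr(\mathcal G^c)=o(1/n)$.

By (9) and the three facts about $X$, outside an event of exponentially small probability we have $K_0\ge k$, $c_{K_t}\le\gamma_1n$, and $\Delta_{K_0}(X)\le\gamma n/2$. Consider a visited class of order $i\ge k$ with $\Delta_i\le\gamma n$ and $c_i\le\gamma_1n$. By Lemma 3(b) and (7), its exit gain is at most $2c_i+\sqrt n$, except with probability at most $e^{-\sqrt n/2}$.

There are $O(\log n)$ such orders, and these bounds on the gains sum to at most
$$4\gamma_1n+O(\sqrt n\log n)\le\gamma n/2.$$
Since $\Delta_{K_t}(Y_t)=\Delta_{K_0}(X)+L_t$, induction over the exits proves the claim.

*Step 3: a bound on the likelihood ratio.* Fix $y$ with $\hat k(y)=m$. Suppose that $Y_t=y$, and that the orders visited are $i_0<\dots<i_r=m$, with $i_0\ge k$. The classes visited are then $T_{i_l}(y)$. Put
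$$M_l=\{z\in T_{i_l}(y):\hat k(z)=i_l\},\qquad q_l=q(T_{i_l}(y)).$$
The chain starts in $M_0$ with probability $P(y)|M_0|$. On leaving $M_l$, it enters $M_{l+1}$ with probability
$$\frac{|M_{l+1}|}{q_l|T_{i_l}(y)|}\le\frac{|M_{l+1}|}{q_l|M_l|}.$$
Given which of these sets is occupied at each generation up to $t$, the sequence $Y_t$ is uniform on $M_r$. This list of orders therefore contributes at most $P(y)\prod_{l<r}q_l^{-1}$ to $\Pr\{Y_t=y\}$.

On $\mathcal G$, Lemma 3(b) applies to every class visited. Summing over all lists of orders gives
$$\Pr\{Y_t=y,\ \mathcal G\}\le P(y)\prod_{i=k}^{m-1}\big(1+e^{(1+\delta)c_i}\big)\le P(y)e^{(1+2\delta)c_{km}}.\tag{11}$$

Finally, split $Q_t$ into its parts on $\mathcal G$ and $\mathcal G^c$, and use
$$(a+b)\log(a+b)\le a\log a+b\log b+(a+b)\log2 .$$
By (11) and positivity,
$$D(Q_t\|P)\le(1+2\delta)EV+Cn\Pr(\mathcal G^c)+\log2 .$$
With (10), this proves the upper bounds. ∎

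By Theorem 2(a), any subexponential number of generations that is known in advance can be protected by choosing a large enough penalty. One might hope to do better with another estimator, perhaps one that lets the order fall again. The next theorem rules this out.

**Theorem 3 (Converse):** For each $n$, let $\tilde k:\mathcal A^n\to\{0,1,\dots\}$ be any function, and let $W$ be the channel that draws uniformly from $T_{\tilde k(x)}(x)$. Suppose that $P\{\tilde k=0\}\to1$ for some positive memoryless source $P$. Then, for every $\epsilon>0$, there is a positive $P'\in\mathcal P_1$ such that
$$\liminf_{n\to\infty}\ \max_{t\le e^{\epsilon n}}\big(\|PW^t-P\|+\|P'W^t-P'\|\big)>0 .$$

In contrast, the scheme with rejection has exponentially small error in every generation, by idempotence and [2, Theorem 1(a)]. No choice of estimator can replace the rejection step.

*Proof.* Let $P'(a|b)=(1-\theta)P(a)+\theta\mathbf 1\{a=b\}$, with $\theta>0$ so small that $|\log(P'(a|b)/P(a))|\le\epsilon/4$ for all $a,b$. On each class $T$ of order zero,
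$$P'(y\mid T)\le e^{\epsilon n/2}/|T|.\tag{12}$$

We first compare the laws of $T_0(X)$ under the two sources. The stationary law of $P'$ is $P$, so under $P'$ the letter counts are within $O(\sqrt n)$ of $nP$ in probability. By the local limit theorem for Markov chains [16], each $T$ has $P'(T)=O(n^{-(\alpha-1)/2})$. By Stirling's formula, $P(T)$ is at least of this order when the counts are within any fixed multiple of $\sqrt n$ of $nP$. Consequently, a collection of classes whose $P$-probability tends to zero also has $P'$-probability tending to zero.

Suppose that the conclusion fails along a subsequence, and let $M=\lfloor e^{\epsilon n}/2\rfloor$. Pair frequencies distinguish the two sources, so there are sets $E\subseteq\{\tilde k=0\}$ with $P(E)\to1$ and $P'(E)\to0$. The chain $(Y_t)$ with kernel $W$ never leaves its class $T$ of order zero. Define
$$a_T=\frac1{2M}\sum_{t=0}^{2M-1}\Pr\{Y_t\notin E\},\qquad b_T=\frac1M\sum_{t=M+1}^{2M}{\Pr}'\{Y_t\in E\},$$
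where $Y_0$ is uniform on $T$ under $\Pr$, and has law $P'(\cdot\mid T)$ under ${\Pr}'$. By our supposition, the $P$-average of $a_T$ and the $P'$-average of $b_T$ tend to zero. By the preceding paragraph, for large $n$ in the subsequence some $T$ has $a_T\le1/8$ and $b_T\le1/4$. Fix such a class.

Let $\sigma$ be the first $t$ with $\tilde k(Y_t)=0$. Then $Y_{\sigma+1}$ is uniform on $T$ and independent of the past. Given $\sigma<M$, the expected number of $t\in(M,2M]$ with $Y_t\notin E$ is at most $2Ma_T\le M/4$. Hence
$$b_T\ge\tfrac34{\Pr}'\{\sigma<M\},$$
so ${\Pr}'\{\sigma\ge M\}\ge2/3$. By (12), $\Pr\{\sigma\ge M\}\ge\frac23e^{-\epsilon n/2}$.

Under $\Pr$, the chain consists of independent, identically distributed cycles, each ending at a visit to $\{\tilde k=0\}$. A cycle with $\sigma\ge M$ allows no further visit before generation $M$. The expected number of visits before generation $M$ is therefore at most $\frac32e^{\epsilon n/2}$. But it is also at least $M-2Ma_T\ge3M/4$, a contradiction for large $n$. ∎

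## IV. INDIVIDUAL SEQUENCES

We return to the estimator $\hat k$ and let the training sequence be arbitrary. The chain may now skip orders, or never leave its first class, so there is no general lower bound on the loss in terms of $t$. The logarithmic upper bound, however, persists for penalties at least of order $\log n$.

**Theorem 4:** There are constants $C$ and $g_0$, depending only on $\alpha$, with the following property. Let $n\ge2$, $g\ge g_0$, and
$$\epsilon=C\Big(\frac1{\sqrt g}+\frac{\log n}{g}\Big).$$
For every training sequence $Y_0\in\mathcal A^n$, with probability at least $1-4e^{-\sqrt g}$, the following hold for all $t\ge1$:

(a) $c_{K_0K_t}\le L_t\le(1+\epsilon)\,c_{K_0K_t}$;

(b) $L_t\le(1+\epsilon)\dfrac{\alpha}{\alpha-1}\log t$.

For BIC, $\epsilon$ is bounded, and so $L_t=O(\log t)$. If $\log n=o(g)$, as assumed in [2, Theorem 3], then $\epsilon\to0$. Part (a) then says that the score is conserved up to $o(L_t)$ along the whole trajectory: retraining converts empirical entropy into model cost, nat for nat. The constant $\alpha/(\alpha-1)$ in Part (b) cannot be lowered when $g=o(n)$, as Theorem 1 shows at $t=\tau_i$ with $i$ large.

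*Proof.* Let $T$ be an admissible class of order $i$ with $q(T)>0$. Let $j>i$ be the least order for which some $y\in T$ has $\Lambda_{ij}(y)>c_{ij}$, and put $c=c_{ij}$. Every exit from $T$ goes to an order at least $j$, and so has gain greater than $c$. By Lemma 3(a),
$$q(T)\le e^{-(1-\delta)c}.\tag{13}$$

For a lower bound, take $x\in T$ with $\hat k(x)=i$, so that $\Lambda_{ij}(x)\le c$. We pass from $x$ to $y$ within $T$ by block exchanges of the kind used in [17], [18].

Regard the sequences as Euler trails in the multigraph of order $i$, with labelled edges and without the extra edge. Let $A$ be the longest common prefix of the current trail and $y$, and let $e$ be the next edge of $y$. The current trail has the form $ABF$, where $B$ is a nonempty closed trail and $F$ begins with $e$.

The first edge of $B$ used by $y$ is preceded in $y$ by an edge of $F$. Split $B=B_1B_2$ just before the former edge, and $F=F_1F_2$ just after the latter. The two cuts are at the same vertex, so $AF_1B_2B_1F_2$ is an Euler trail. It has a longer common prefix with $y$, and repeating the operation leads to $y$.

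One exchange alters at most $4j$ of the $n$ words of length $j+1$, and so changes $\Lambda_{ij}$ by $O(j\log n)$. The first sequence $z$ on the path with $\Lambda_{ij}(z)>c$ therefore has $\Lambda_{ij}(z)\le c+Cj\log n$. All of $T_j(z)$ has $\hat k>i$.

By (1), $A_j\ge1$, and the usual lower bound on multinomial coefficients,
$$|T_j(z)|\ge e^{n\hat H_j(z)}(n+1)^{-C\alpha^j}.$$
Since $|T|\le e^{n\hat H_i(z)}$ and $c\ge\alpha^jg/2$, we conclude that
$$q(T)\ge e^{-(1+\beta)c},\qquad\beta=\frac{C\log n}{g}.\tag{14}$$

Put $\epsilon'=\frac43(\beta+2\delta)$. By (7) and (14), the gain on leaving $T$ is at most $(1+\epsilon')c$, except with probability at most $e^{-\delta c}$. By (13), the time spent in $T$ is at least $e^{(1-2\delta)c}$, again except with probability at most $e^{-\delta c}$. The classes visited have distinct orders, and $c\ge c_i$. Both statements therefore hold at every exit with probability at least $1-4e^{-\sqrt g}$.

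Assume this event. If there is no exit up to generation $t$, then $L_t=0$ and there is nothing to prove. Otherwise let $(i_1,j_1),\dots,(i_r,j_r)$ be the pairs $(i,j)$ of the classes left so far. Then $i_1=K_0$, $j_l\le i_{l+1}$, and $j_r\le K_t$, so
$$L_t\le(1+\epsilon')\sum_lc_{i_lj_l}\le(1+\epsilon')\,c_{K_0j_r}\le(1+\epsilon')\,c_{K_0K_t}.$$
The lower bound in (a) holds because each gain exceeds the corresponding increase in penalty. Finally, the last holding time is at most $t$, so
$$c_{K_0j_r}\le\alpha^{j_r}g\le\frac{\alpha}{\alpha-1}\,c_{i_rj_r}\le\frac{\alpha}{\alpha-1}\cdot\frac{\log t}{1-2\delta},$$
which gives (b). ∎

The estimated order is bounded for fixed $n$ and $g$, so the chain ends in a class with $q(T)=0$. On such a class the two simulators of [2] coincide. Theorem 1 shows that a positive Markov source has lost a positive fraction of its entropy by then. We have not determined this fraction, nor whether a positive fraction always survives.

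## REFERENCES

[1] N. Merhav and M. J. Weinberger, "On universal simulation of information sources using training data," *IEEE Trans. Inform. Theory*, vol. 50, pp. 5–20, 2004.

[2] Á. Martín, N. Merhav, G. Seroussi, and M. J. Weinberger, "Twice-universal simulation of Markov sources and individual sequences," in *Proc. IEEE ISIT*, 2007; full version in *IEEE Trans. Inform. Theory*, vol. 56, 2010. Statement numbers refer to the conference version.

[3] G. Seroussi, "On universal types," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[4] G. Seroussi and M. J. Weinberger, "Optimal algorithms for universal random number generation from finite memory sources," arXiv:1412.2192.

[5] I. Shumailov, Z. Shumaylov, Y. Zhao, N. Papernot, R. Anderson, and Y. Gal, "AI models collapse when trained on recursively generated data," *Nature*, vol. 631, 2024.

[6] A. T. Suresh, A. Thangaraj, and A. N. K. Khandavally, "Rate of model collapse in recursive training," arXiv:2412.17646.

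[7] M. Benati, A. Londei, D. Lanzieri, R. Mastromarino, and V. Loreto, "Mitigating model collapse through dreaming learning," arXiv:2610.30009.

[8] I. Csiszár and P. C. Shields, "The consistency of the BIC Markov order estimator," *Ann. Statist.*, vol. 28, 2000.

[9] R. van Handel, "On the minimal penalty for Markov order estimation," *Probab. Theory Related Fields*, vol. 150, pp. 709–738, 2011.

[10] A. Garivier and F. Leonardi, "Context tree selection: A unifying view," *Stochastic Process. Appl.*, vol. 121, 2011.

[11] P. Whittle, "Some distribution and moment formulae for the Markov chain," *J. Roy. Statist. Soc. B*, vol. 17, 1955.

[12] T. van Aardenne-Ehrenfest and N. G. de Bruijn, "Circuits and trees in oriented linear graphs," *Simon Stevin*, vol. 28, 1951.

[13] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge Univ. Press, 2013.

[14] H. O. Lancaster, "The derivation and partition of $\chi^2$ in certain discrete distributions," *Biometrika*, vol. 36, 1949.

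[15] R. Agrawal, "Finite-sample concentration of the multinomial in relative entropy," *IEEE Trans. Inform. Theory*, vol. 66, 2020.

[16] A. N. Kolmogorov, "A local limit theorem for classical Markov chains," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 13, 1949.

[17] P. A. Pevzner, "DNA physical mapping and alternating Eulerian cycles in colored graphs," *Algorithmica*, vol. 13, 1995.

[18] D. Kandel, Y. Matias, R. Unger, and P. Winkler, "Shuffling biological sequences," *Discrete Appl. Math.*, vol. 71, 1996.
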